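# rPIE and MAGPIE: divergence, a sharp stability threshold, and optimal regularization for ptychographic phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the convergence of the regularized Ptychographical Iterative Engine (rPIE) and its multigrid extension MAGPIE. For each regularization constant $\alpha$, there is an open set of noiseless, nondegenerate problems on which the method misses the true object from almost every initial guess, in every scanning order. The only exception is rPIE with $\alpha=1$, which is ePIE. For a random-phase probe with a prescribed intensity profile, a phase object and a dense scan, we then locate the mean-square stability boundary of the PIE family. It is given by the sign of one explicit integral. In this setting rPIE converges locally for all $\alpha\ge 1/10$ and is unstable for small $\alpha$. Maximizing the integral gives a parameter-free regularization that damps white errors fastest.

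**Keywords:** phase retrieval · ptychography · multigrid optimization · stability · random probes

## 1 Introduction

Ptychography images a specimen by moving a coherent probe across overlapping positions and recording a far-field intensity at each one. The detector loses the phase, so the image is computed by solving a nonconvex inverse problem.

Among the most widely used solvers are the Ptychographical Iterative Engines PIE, ePIE and rPIE [2–4], which process one diffraction pattern at a time. They differ in a regularization vector that sets the step length at each probe pixel. The rPIE vector takes long steps where the probe is dim, and it was selected by experiment. Existing theory concerns other iterations. Melnyk [6] identified the scalar-step update with a stochastic gradient method and obtained stationarity for decaying steps. Local convergence of alternating projections was studied in [7, 8].

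Zhang, Li and Di [1] add multigrid corrections to the rPIE update and call the result MAGPIE. They prove descent and stationarity for exact minimization of a majorizing surrogate, and a descent property for a coarse correction within one scanning region. They also point out that rPIE has no rigorous convergence theory. The blind extension [5] provides one-step residual bounds. Neither work decides whether the algorithms converge as implemented.

The difficulty is that each update is a gradient step in a metric that moves with the probe. Near the solution, the iteration is a block Kaczmarz method with a mismatched adjoint. Lorenz, Rose and Schöpfer [9] give sufficient matrix conditions for single-row methods of this type. Whether such conditions hold in ptychography is a separate question.

In this paper, we give two answers. First, neither algorithm admits a general convergence theorem, even a local one. Failures of PIE methods have been observed with sparse data [10]. Ours occur at every overlap ratio $1-1/q$, on problems where ePIE converges locally. Second, for random-phase probes we determine which regularization vectors are stable and which one is best. The answer depends on a *halo* of the probe, which describes how the modulus projection moves error from bright pixels to dim ones.

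Section 2 fixes the model and the algorithms. Section 3 states the divergence theorem. Section 4 gives the stability threshold and its consequences for weight selection. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 2D ptychographic phase retrieval

Let $m=qs$ and $n=Lm$, with integers $q,L\ge2$. The object $z^\natural$ lives on the periodic grid $\mathbb Z_n^2$, and the known probe $Q$ lives on $\Omega=\{0,\dots,m-1\}^2$. The scanning positions $k$ run over $s\mathbb Z_n^2$. There are $N=L^2q^2$ of them, and the overlap ratio is $1-1/q$.

Write $z_k=P_kz$ for the restriction $z_k(x)=z(x+k)$ to the window $k+\Omega$. Products and quotients of vectors are entrywise, and vectors act as diagonal matrices. With $F$ the unitary discrete Fourier transform on $\Omega$, the data are
$$d_k=|y_k|^2,\qquad y_k=F(Qz_k^\natural).$$
We measure error by $\operatorname{dist}(z)=\min_{|c|=1}\|z-cz^\natural\|$. The revised exit wave is
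$$\mathcal R_k(z_k)=F^*\Big(\sqrt{d_k}\,\frac{F(Qz_k)}{|F(Qz_k)|}\Big),$$
with any fixed convention at zeros.

**PIE family of algorithms.** For a regularization vector $u$ with $u+|Q|^2>0$, the update at position $k$ is
$$z_k\leftarrow z_k+\frac{\bar Q}{u+|Q|^2}\big(\mathcal R_k(z_k)-Qz_k\big).\tag{2.1}$$
rPIE takes $u=\alpha(\|Q\|_\infty^2-|Q|^2)$ with $\alpha>0$, and ePIE is the case $\alpha=1$.

An *epoch* visits each position once. *Random reshuffling* orders the epochs by independent uniform permutations. *Independent sampling* draws every position uniformly and independently. We write $z^{(j)}$ for the iterate after $j$ single updates.

### 2.2 Multilevel updates (MAGPIE)

Let $I_h^H$ average over aligned $2\times2$ blocks, and let $I_H^h$ replicate values over these blocks. Put
$$\theta=\frac{|Q|^2}{u+|Q|^2},\qquad Q_H=I_h^HQ,\qquad u_H=\frac{|Q_H|^2\,I_h^Hu}{I_h^H|Q|^2},\qquad A_Qe=\frac{I_h^H(|Q|^2e)}{I_h^H|Q|^2}.$$
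With the transfer weights of [1, Section 4], the residual $e=\mathcal R_k/Q-z_k$ has coarse counterpart $A_Qe$. The $\ell$-level MAGPIE update is therefore $z_k\leftarrow z_k+\Theta_\ell e$, where
$$\Theta_1(Q,u)=\theta,\qquad \Theta_\ell(Q,u)=\theta+(1-\theta)\,I_H^h\,\Theta_{\ell-1}(Q_H,u_H)\,A_Q.\tag{2.2}$$
This is defined when $2^{\ell-1}$ divides $m$ and the probe and its coarse averages have no zeros. As in [1], MAGPIE uses the rPIE vector $u$. One level gives (2.1).

### 2.3 Linearization

Suppose no $y_k$ has a zero entry, and let $\omega_k=y_k/|y_k|$. The derivative at $z^\natural$ of the update with matrix $\Theta$ is the real-linear map
$$T_kh=h-\tfrac12P_k^\top\Theta\Big(h_k+Q^{-1}F^*\big(\omega_k^2\,\overline{F(Qh_k)}\big)\Big).\tag{2.3}$$
For (2.1), read $\theta Q^{-1}$ as $\bar Q/(u+|Q|^2)$. Each $T_k$ fixes the global-phase direction $iz^\natural$. Let $\Pi$ be the real orthogonal projection onto the complement of this direction.

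**Definition 2.1 (Regular instance).** The pair $(Q,z^\natural)$ is *regular* if no $y_k$ has a zero entry and the derivative of the data map at $z^\natural$ has kernel $i\mathbb Rz^\natural$.

At a regular instance, $z^\natural$ is a nondegenerate global minimizer of the amplitude misfit, modulo global phase.

## 3 Failure of Convergence

**Theorem 3.1 (Only ePIE always converges).** Let $q,L\ge2$, and let $s$ be a multiple of $8$.

(a) At every regular instance, ePIE converges locally and linearly, for every ordering of the epochs.

(b) Consider rPIE with any $\alpha\ne1$, or MAGPIE with any $\alpha>0$ and any admissible $\ell\ge2$. There is a nonempty open set of regular instances, with nowhere vanishing probe and object, that have the following property. For every ordering of the epochs, the initial guesses for which $\operatorname{dist}(z^{(j)})\to0$ form a set of Lebesgue measure zero.

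In particular, under random reshuffling, almost every initial guess fails almost surely.

The proof is in Appendix B. The object is a pinhole array on a faint background. Near a pinhole, the data couple each pixel to its mirror image. If the probe amplitudes at the two pixels are $(\rho^+,\rho^-)$, the measured combination has these coefficients. The correction, however, has direction $(f(\rho^+),f(\rho^-))$, where for rPIE
$$f(\rho)=\frac{\rho}{\alpha+(1-\alpha)\rho^2}.$$
For two probe positions, the measured combinations and the correction directions can have opposite orientations. This happens, for example, with $\alpha=0.1$ and amplitudes $(1,\frac12)$ and $(\frac12,1)$. The iteration on the pair is then a relaxed Gauss–Seidel method for an indefinite matrix, which diverges as in the Ostrowski–Reich theorem [11].

## 4 Stability Threshold and Weight Selection

### 4.1 The threshold

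**Probe.** Let $p$ be a continuous probability density on $[0,1]^2$ that vanishes on the boundary. Set $Q(x)=\sqrt{p(x/m)}\,\varepsilon_x$, with the $\varepsilon_x$ independent and uniform on the unit circle. The same probe is used at all positions and in all iterations.

**Object.** The object is any deterministic array with $|z^\natural|\equiv1$. Its phases are arbitrary.

**Regularization.** The vector $u$ is deterministic, and $u(x)+|Q(x)|^2-w(x/m)\to0$ uniformly. Here $w$ is continuous on $[0,1]^2$ and $w>p/2$. For rPIE,
$$w=w_\alpha:=(1-\alpha)p+\alpha p_{\max}.$$

**Overlap ratio.** We fix $L$ and let $m\to\infty$ with $q^2/\log m\to\infty$.

**Definition 4.1 (Halo and damping coefficient).** With $\check p(x)=p(-x)$ and convolutions on the unit torus, define
$$\nu=\sum_{j\ge1}\frac{p*(p*\check p)^{*j}}{j(j+1)},\qquad \Gamma(w)=\int_{[0,1]^2}\Big(\frac pw-\frac{p\,(p+\nu)}{4w^2}\Big).\tag{4.1}$$

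The halo $\nu$ is a continuous probability density with $\nu\le p_{\max}$. It is strictly positive, because $p*\check p$ is positive near $0$ and its high convolution powers are therefore positive everywhere.

Below, $h^{(j)}=T_{k_j}\cdots T_{k_1}h^{(0)}$ is the linearized error under independent sampling. A *white* error has independent standard complex Gaussian entries. Expectations in the theorem are taken with the probe fixed.

**Theorem 4.2 (Sharp stability threshold).** There are $c,C>0$, depending only on $p,w,L$, such that (a) and (b) hold with probability tending to one over the probe.

(a) If $\Gamma(w)>0$, then for all $h^{(0)}$ and $j$,
$$\mathbb E\|\Pi h^{(j)}\|^2\le Ce^{-cj}\|\Pi h^{(0)}\|^2.$$
The nonlinear iteration (2.1) also converges locally, under both independent sampling and random reshuffling. That is, for each $\epsilon>0$ there is $\delta>0$, depending on the instance, such that
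$$\operatorname{dist}(z^{(0)})<\delta\quad\Longrightarrow\quad\mathbb P\big(\operatorname{dist}(z^{(j)})\le e^{-cj}\text{ for all }j\big)\ge1-\epsilon.$$

(b) If $\Gamma(w)<0$ and $h^{(0)}$ is white, then for all $j$,
$$\mathbb E\|\Pi h^{(j)}\|^2\ge c\,e^{cj}\,\mathbb E\|h^{(0)}\|^2.$$

(c) For white $h^{(0)}$ and each fixed $j$,
$$\frac{\mathbb E\|h^{(j)}\|^2}{\mathbb E\|h^{(0)}\|^2}\longrightarrow\Big(1-\frac{\Gamma(w)}{L^2}\Big)^j\quad\text{in probability.}$$

The proof is in Appendices C and D. We construct one quadratic form whose expected change per update is $-(\Gamma/L^2+o(1))\|\Pi h\|^2$, uniformly in $h$. This uniformity allows the same data to be reused indefinitely.

### 4.2 Weight selection

The threshold gives a safe range of $\alpha$ that does not depend on the profile.

**Proposition 4.3 (Range of $\alpha$).** For every $p$ and every $\alpha\ge1/10$, we have $\Gamma(w_\alpha)>0$. If $p$ is Lipschitz, then $\Gamma(w_\alpha)\to-\infty$ as $\alpha\to0$.

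By Theorem 4.2(c), maximizing $\Gamma$ maximizes the decay of white errors.

**Proposition 4.4 (Optimal regularization).** The maximum of $\Gamma$ is $\Gamma_*=\int p/(p+\nu)$. It is attained exactly when $w=(p+\nu)/2$ on $\{p>0\}$, that is, by the update
$$z_k\leftarrow z_k+\frac{2\bar Q}{|Q|^2+\nu}\big(\mathcal R_k(z_k)-Qz_k\big).\tag{4.2}$$
For ePIE with any scalar step, $\Gamma\le1/\int p^2$. The ratio of $\Gamma_*$ to this bound is unbounded over profiles $p$.

The halo can be computed once with two Fourier transforms, since
$$\hat\nu=\hat p\Big(1+\frac{(1-|\hat p|^2)\log(1-|\hat p|^2)}{|\hat p|^2}\Big).$$
Replacing $\nu$ in (4.2) by a constant gives rPIE with a rescaled step. Thus rPIE has the optimal form up to the spatial variation of the halo.

The last result compares (4.2) with a coarse correction over one update.

**Proposition 4.5 (Effect of a coarse level).** Consider the update $z_k\leftarrow z_k+G\bar Q(\mathcal R_k-Qz_k)$, where $G$ is a deterministic matrix whose norm is bounded uniformly in $m$. For a white error, one linearized update reduces $m^{-2}\|h_k\|^2$ by at most $\Gamma_*+o(1)$, on average over the error and the probe. For two-level MAGPIE the reduction tends to
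$$\tfrac34\,\Gamma(w)+\tfrac14\,\Gamma\Big(\frac{w}{2-p/w}\Big).$$

So the coarse level lengthens the step on a quarter of the modes. It can improve on rPIE, but by this measure it cannot improve on (4.2). The three propositions are proved in Appendix E.

## 5 Conclusion

rPIE with $\alpha\ne1$ and MAGPIE can be repelled by a nondegenerate exact solution, so any convergence theorem for them must restrict the problem. For random-phase probes, phase objects and dense scans, the sign of $\Gamma$ decides the mean-square stability of the PIE family, and (4.2) is its fastest smoother.

The positive results are local and asymptotic, and we do not bound the radius of convergence. The coefficient $\Gamma$ does not describe the slow decay of long-wavelength phase errors, which is studied for projection methods in [7]. We have not determined the almost-sure threshold, the threshold at fixed overlap, or the threshold for MAGPIE.

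## Appendix A. Notational convention

Complex spaces are regarded as real Hilbert spaces under $\operatorname{Re}\langle\cdot,\cdot\rangle$, where the bracket is conjugate-linear in its first argument. A self-adjoint operator $V$ is identified with its quadratic form $V(h)$. Constants $c,C$ may change between lines. Symbols introduced in Appendix B are local to it.

If no $y_k$ has a zero entry, the updates are smooth near the circle of solutions and commute there with global phases. A point near this circle has a unique phase multiple $z^\natural+h$ with $h\perp iz^\natural$ and $h$ small, and then $\|h\|=\operatorname{dist}(z)$. In this *chart*, a composition of updates is a smooth map that fixes $0$ and has derivative $\Pi T_{k_j}\cdots T_{k_1}$.

## Appendix B. Proof for Theorem 3.1

For ePIE, $T_k$ is self-adjoint with spectrum in $[0,1]$, and its fixed space is the kernel of the derivative of the $k$-th pattern. At a regular instance, every epoch therefore has norm less than one on $(iz^\natural)^\perp$. There are finitely many orderings, so (a) follows in the chart. We now prove (b).

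**Step 1: a base instance.** Call the squares $k+\{0,\dots,s-1\}^2$ *cells*. Let $o=r=(2,0)$, and let $z^\circ$ be the indicator of the *pinholes* $o+m\mathbb Z_n^2$. Let $\Sigma$ be the set of pixels congruent to $o\pm r$ modulo $s$.

Each window contains exactly one pinhole. The *twin* of a pixel $x$ in a window is the pixel $x'$ of that window with $x'\equiv2o-x\pmod m$. Extend $Q$ periodically. For a probe without zeros, the far fields of $z^\circ$ have no zeros, and (2.3) subtracts $\Theta e$ from $h_k$, where
$$e(x)=\tfrac12\big(h(x)+\gamma\,\overline{h(x')}\big),\qquad \gamma=\frac{Q(o-k)^2}{|Q(o-k)|^2}\,\frac{\overline{Q(x'-k)}}{Q(x-k)}.\tag{B.1}$$

Index the cells of $\Omega$ by $j\in\mathbb Z_q^2$. Take unimodular numbers $\sigma_j$ with positive real part, and amplitudes $\rho_j^\pm\in(0,1]$. On cell $j$, let $Q$ be $\sigma_j$ times the following pattern:

- $\rho_j^\pm$ at the pixel congruent to $o\pm r$;
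- $-1,e^{i\varphi},e^{-i\varphi}$ on the rest of that pixel's aligned $2\times2$ block, where $2\cos\varphi=1-\rho_j^\pm$;
- $1$ elsewhere.

Then $\|Q\|_\infty=1$, and $|Q|=1$ off $\Sigma$. The coarse probe $Q_H$ vanishes exactly on the blocks that meet $\Sigma$. All deeper averages have positive real part. Since
$$\theta_H:=\frac{|Q_H|^2}{u_H+|Q_H|^2}=\frac{I_h^H|Q|^2}{I_h^H(u+|Q|^2)},$$
the matrix (2.2) extends continuously to this probe. We use that extension.

**Step 2: triangular structure.** The twin map preserves $\Sigma$. Off $\Sigma$ we have $\theta=1$, so those rows of $\Theta$ are rows of the identity. By (B.1), the restriction of $h$ to $\Sigma^c$ evolves on its own, by orthogonal projections.

Now let $h$ be supported on $\Sigma$. Then $A_Qe$ is supported where $Q_H=0$, so $A_{Q_H}A_Qe=0$ and the deeper levels contribute nothing. Hence $\Theta$ multiplies $e$, at a pixel of amplitude $\rho$, by
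$$\vartheta(\rho)=\frac{\rho^2}{W}\quad\text{(rPIE)},\qquad \vartheta(\rho)=\frac{\rho^2}{W}+\Big(1-\frac{\rho^2}{W}\Big)\frac{\rho^2}{3+W}\quad\text{(MAGPIE)},$$
where $W=\alpha+(1-\alpha)\rho^2$. In both cases $0<\vartheta\le1$.

The function $\vartheta$ is not a multiple of a power of $\rho$ on any interval. If it were, then analyticity, $\vartheta(1)=1$ and the order of vanishing at $0$ would give $\vartheta=\rho^2$. For rPIE this means $\alpha=1$. For MAGPIE it means
$$\alpha(3+W-\rho^2)=W(3+W).$$
The coefficient of $\rho^4$ forces $\alpha=1$, and the identity then reads $4-\rho^2=4$, which is false.

Put $f(\rho)=\vartheta(\rho)/\rho$. Arbitrarily close to $1$, we can therefore find $\rho_1,\rho_2,\rho_3<1$ with $\rho_1\rho_3=\rho_2^2$ and $f(\rho_1)f(\rho_3)\ne f(\rho_2)^2$. After a small change of $\rho_3$, the vectors $a_1=(\rho_1,\rho_2)$, $a_2=(\rho_2,\rho_3)$ and $b_t=f(a_t)$ satisfy
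$$\det(a_1,a_2)\det(b_1,b_2)<0.\tag{B.2}$$
Set $(\rho_j^+,\rho_j^-)=a_1$ for $j=0$, and $(\rho_j^+,\rho_j^-)=a_2$ for all other $j$.

**Step 3: cells with a pinhole.** For a pinhole $x_0$, put $v=(h(x_0+r),\overline{h(x_0-r)})$. These two pixels are twins in every window that contains them. By (B.1), such a window acts by
$$v\leftarrow v-\tfrac12(a_t\cdot v)\,b_t,\qquad t\in\{1,2\},$$
and both values of $t$ occur in every epoch.

In the coordinates $\xi_t=a_t\cdot v$, the step is $\xi\leftarrow\xi-\xi_tG_{\cdot t}$, where $G_{t't}=a_{t'}\cdot b_t/2$. The entries of $G$ are positive, $G_{tt}\le1$, and $\det G<0$ by (B.2). Rescaling $\xi_2$ makes $G$ symmetric without changing its diagonal or determinant.

The form $V_0=-\xi^*G^{-1}\xi$ is then indefinite, and a step of type $t$ increases it by $(2-G_{tt})|\xi_t|^2$. If the increase over an epoch is zero, then $\xi$ never moves and $\xi_1=\xi_2=0$. So the increase over an epoch is a positive definite form.

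**Step 4: the remaining cells.** Let $\Sigma'$ be the part of $\Sigma$ in cells without a pinhole. Vectors supported on $\Sigma'$ form an invariant subspace. Suppose first that all amplitudes equal $1$, so that the updates on this subspace are orthogonal projections.

Take $x\equiv o\pm r+sl\pmod m$ with $l\ne0$ in $\mathbb Z_q^2$. If the pinhole lies in cell $j$ of the window, then $\gamma=\sigma_j^2/(\sigma_{j+l}\sigma_{j-l})$. These monomials are distinct for distinct $j$. Choose the $\sigma_j$ so that their values are distinct too, for every $l\ne0$.

Two of the $q^2$ windows containing $x$ give it the same twin. For $q\ge3$ this holds because there are at most four possible twins. For $q=2$ the twin always lies in the cell of $x$. A common fixed vector thus satisfies $h(x)+\gamma\overline{h(x')}=0$ for two values of $\gamma$, so $h(x)=0$.

Every epoch therefore has norm less than one on $\Sigma'$. By continuity this persists when $\rho_1,\rho_2,\rho_3$ are close to $1$, and we choose them so.

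Now define
$$V(h)=\sum_{\text{pinholes}}V_0-\|h|_{\Sigma'}\|^2-\kappa\|h|_{\Sigma^c}\|^2.$$
Fix $\lambda>1$ close to $1$. By Steps 2–4, every epoch product $E$ satisfies
$$V(Eh)-\lambda V(h)\ge c\|h|_\Sigma\|^2-C\|h|_\Sigma\|\,\|h|_{\Sigma^c}\|+\big(\kappa(\lambda-1)-C\big)\|h|_{\Sigma^c}\|^2,$$
with $c,C$ independent of $\kappa$. For large $\kappa$ this gives
$$V(Eh)\ge\lambda V(h)+c\|h\|^2.\tag{B.3}$$
The form $V$ takes positive values. By continuity, (B.3) holds for all instances in a neighborhood $\mathcal U$ of the base instance, and their far fields have no zeros.

**Step 5: regular instances are dense in $\mathcal U$.** The derivative of the data map is polynomial in the real and imaginary parts of $(Q,z^\natural)$. It therefore suffices to find one instance, anywhere, at which its kernel is one-dimensional.

Take a generic probe and the object $z^\circ+\eta\mathbf 1_B$, where $B$ is the set of midpoints between horizontally or vertically adjacent pinholes. Write
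$$h=\eta h'+\sum_{x_0}i\phi_{x_0}\delta_{x_0},$$
where the $\phi_{x_0}$ are real and $h'$ is real at the pinholes. Divide the derivative by $\eta$ and let $\eta\to0$. The kernel of the limit consists of the pairs $(h',\phi)$ for which, in each window with pinhole $x_0$, the vector $h'-i\phi_{x_0}\mathbf 1_B$ has $e=0$ in (B.1).

Suppose $x\not\equiv x'\pmod m$. The windows in one class modulo $m$ tile the object and share one value of $\gamma$. So the maximum of $|h'|$ on the class of $x$ is $|\gamma|$ times its maximum on the class of $x'$. For a generic probe, different classes of windows give different $|\gamma|$. Both maxima therefore vanish.

At the pinholes, $e=0$ gives $h'=0$. At any other self-twin pixel, different windows generically give different $\gamma$. Hence $h'=0$ there unless the pixel lies in $B$. A pixel $x\in B$ shares at least two windows with each adjacent pinhole $x_0$, so $h'(x)=i\phi_{x_0}$ for both of them.

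Thus $\phi$ is constant, and the limiting kernel is one-dimensional. The same then holds for small $\eta\ne0$.

We now restrict to the open dense subset of $\mathcal U$ on which:

- the instance is regular;
- the object, the probe and its coarse averages have no zeros;
- $|Q|$ has a unique maximizer $x_*$;
- $Q^2/|Q|^2$ is not a multiple of a character of $\mathbb Z_m^2$.

**Step 6: the convergent initial guesses form a null set.** We show that a local stable set is null and then pull it back, as in [12].

Taking $h=iz^\natural$ in (B.3) gives $V(iz^\natural)<0$. Hence $\bar V(h)=\max_{t\in\mathbb R}V(h+tiz^\natural)$ is a quadratic form on $(iz^\natural)^\perp$. It takes positive values and satisfies (B.3) with $\Pi E$ in place of $E$. On a small closed ball in the chart, every nonlinear epoch map $\Phi$ therefore satisfies
$$\bar V\big(\Phi(h)-\Phi(h')\big)\ge\lambda\bar V(h-h').$$

Fix a sequence of orderings. If two orbits stay in the ball forever, this inequality forces $\bar V(h-h')\le0$ for their starting points. The set of such starting points is closed and meets each line in a fixed $\bar V$-positive direction at most once. It is null by Fubini's theorem, and so is the set of its phase multiples.

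An orbit with $\operatorname{dist}\to0$ enters such a set, for a tail of the sequence, after finitely many epochs. It remains to show that preimages of null sets under one update are null.

The update of $z_k$ is real-analytic on the complement of finitely many complex hyperplanes, which is connected and has full measure. It suffices to find one point where its Jacobian is invertible. It is then a local diffeomorphism almost everywhere.

By (2.2),
$$I-\Theta_\ell=(1-\theta)(I-I_H^h\Theta_{\ell-1}A_Q).$$
Since $A_QI_H^h=I$, the second factor has determinant $\det(I-\Theta_{\ell-1})$. This is nonzero by induction, because all coarse regularization vectors are strictly positive. Thus, for every $\ell\ge1$, the real matrix $I-\Theta$ has a zero row at $x_*$, and its kernel is spanned by one real vector $v$.

Choose $z_k$ with $F(Qz_k)=t\sqrt{d_k}\,\omega$, where $t>0$ and $\omega$ is any unimodular vector. The Jacobian there is
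$$h\mapsto(I-\Theta)h+\frac1{2t}\Theta\Big(h-Q^{-1}F^*\big(\omega^2\overline{F(Qh)}\big)\Big).$$
Multiply row $x_*$ by $2t$ and let $t\to\infty$. The limit is invertible provided the map
$$\mathbb C\ni\beta\mapsto\beta\,v(x_*)-\bar\beta\,Q(x_*)^{-1}F^*\big(\omega^2\overline{F(Qv)}\big)(x_*)$$
is invertible, that is, provided its two coefficients have different moduli. The last restriction in Step 5 ensures that $F(Qv)$ has at least two nonzero entries. The second modulus therefore varies with $\omega$, and a suitable $\omega$ exists. ∎

## Appendix C. Useful Lemmas

We work in the setting of Section 4, and expectations here are over the probe. Put $a=\sqrt p$ and $\zeta_k=\varepsilon z_k^\natural$, so that $y_k=F(a\zeta_k)$. Each $\zeta_k$ has the law of $\varepsilon$. Functions on the unit square are sampled at $x/m$. Let $e_\xi(x)=e^{2\pi i\xi\cdot x/m}$, and let $\partial_j$ be the derivative in the phase of $\varepsilon_j$.

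We identify arrays on $\mathbb Z_n^2$ with step functions on $\mathbb T=(\mathbb R/L\mathbb Z)^2$. They form a subspace $H_m$ of $H=L^2(\mathbb T)$, with norm $\|g\|^2=m^{-2}\sum_x|g(x)|^2$. Norms with subscripts $1,2,\infty$ are unnormalized.

The first lemma is the Maurey–Pisier argument [13], adapted to the torus.

**Lemma C.1 (Interpolation).** Let $X$ be a smooth function of the phases. If $X$ is scalar and $r\ge2$, then
$$\|X-\mathbb EX\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla X\|_2\big\|_{L^r}.$$
If $X$ is a $D\times D$ matrix, then
$$\mathbb E\|X-\mathbb EX\|\le C\sqrt{\log 2D}\;\mathbb E\Big(\Big\|\sum_j\partial_jX\,\partial_jX^*\Big\|+\Big\|\sum_j\partial_jX^*\partial_jX\Big\|\Big)^{1/2}.$$

*Proof.* Let $\phi$ be the phase vector, and let $\phi'$ be an independent uniform vector in $[-\pi,\pi]^\Omega$. Modulo $2\pi$, the vector $\phi+\phi'$ is an independent copy of $\phi$. For each $t$, the vector $\phi+t\phi'$ is uniform and independent of $\phi'$. Integrating along this path and applying Jensen's inequality gives
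$$\mathbb E\Psi(X-\mathbb EX)\le\mathbb E\Psi\Big(\sum_j\phi_j'\,\partial_jX(\phi)\Big)$$
for every even convex $\Psi$. Condition on $\phi$ and on the $|\phi_j'|$. Now apply Khintchine's inequality, or its matrix form [14, Theorem 4.1.1], to the signs. ∎

We use $r\asymp\log m$ throughout. A maximum over $O(m^2)$ variables then costs only a constant factor in $L^r$.

A *multiplier family* of sign $\pm$ consists of the matrices
$$Y_k=P_k^\top b_1\bar\zeta_k\,F^*\psi_kF^{\pm1}\,\zeta_k^{\pm1}b_2P_k,\qquad\psi_k(\xi)=\psi\big(y_k(\xi),y_k(\xi+\delta)\big).$$
Here $b_1,b_2$ are continuous on the closed square and $\delta\in\mathbb Z^2$ is fixed. The function $\psi$ is even and smooth, and it and all its derivatives are bounded. For the minus sign we use only
$$\psi(y,y')=\varphi_\eta(y):=\frac{y^2}{|y|^2+\eta},\qquad\eta>0.$$
Constants in this appendix may depend on these data.

**Lemma C.2 (Pair estimate).** The derivative $\partial_jY_k$ is a sum of six families $Z_{jk}$. For each of them, the quantity
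$$\Delta_{kl}=\Big\|\sum_jZ_{jk}Z_{jl}^*\Big\|+\Big\|\sum_jZ_{jk}^*Z_{jl}\Big\|$$
satisfies $\Delta_{kk}\le C$, and $\mathbb E\Delta_{kl}\le Cm^{-1}\log m$ for $k\ne l$.

*Proof.* The mean of $\psi_k(\xi)$ does not depend on $k$ or $\xi$. For the minus sign it is zero by rotation invariance. For the plus sign, subtracting it changes $Y_k$ by a deterministic matrix. So we may assume that it is zero.

*Kernels.* By the chain rule, $\partial_j\psi_k(\xi)$ is a sum of four terms
$$m^{-1}v_k(j)\,\beta_k(\xi)\,e_\xi(\pm j).\tag{C.1}$$
Here $\beta_k$ is a Wirtinger derivative of $\psi$, the factor $v_k(j)$ is bounded, and $v_k(j)\overline{v_l(j)}$ is deterministic.

Let $c_k(x)=m^{-2}\sum_\xi\psi_k(\xi)e_\xi(x)$, and define the kernels $c_k^\beta$ from $\beta_k$ in the same way. All these kernels have $\ell^2$ norm at most $C$. They have mean zero, since $\psi_k$ is centered and the $\beta_k$ are odd in $\varepsilon$. By (C.1),
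$$\partial_jc_k(x)=m^{-1}\sum_\beta v_k(j)\,c_k^\beta(x\pm j).\tag{C.2}$$
A circulant or Hankel matrix with kernel $c_k^\beta$ has norm $\|\beta_k\|_\infty$. Hence the Jacobian of $c_k$ has norm at most $C/m$, and the same argument applies to $c_k^\beta$.

Let $\mu$ be the largest modulus of an entry of these kernels for the positions $k$ and $l$. Lemma C.1 gives $\|\mu\|_{L^r}\le C\sqrt{\log m}/m$. By (C.2), $|\partial_jc_k(x)|\le C\mu/m$.

Put $D_{kl}=\zeta_k^{\pm1}b_2P_kP_l^\top\bar b_2\bar\zeta_l^{\pm1}$. Its nonzero entries lie at pairs $(x,x')$ with $x+k\equiv x'+l\pmod n$, so it is a weighted cyclic shift on $\mathbb Z_m^2$. Each weight is a bounded deterministic multiple of $\chi_x=(\varepsilon_x\bar\varepsilon_{x'})^{\pm1}$. If $k\ne l$, then $x\ne x'$.

*The four inner terms.* The factor $e_\xi(\pm j)$ in (C.1) becomes a cyclic shift $S_j$ by $\pm j$ when moved through $F^{\pm1}$. Thus
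$$\sum_jZ_{jk}Z_{jl}^*=B_k\Big(m^{-2}\sum_jv_k(j)\overline{v_l(j)}\,S_jD_{kl}S_j^*\Big)B_l^*,\qquad\|B_k\|\le C.$$
The bracket is a weighted cyclic shift of norm at most $C$. For $k\ne l$, each of its weights is $m^{-2}$ times a sum of bounded deterministic multiples of the $\chi_x$. Such a weight has mean zero and gradient at most $C/m$. By Lemma C.1, the expected norm is at most $C\sqrt{\log m}/m$. Moving the shift to the left instead handles $\sum_jZ_{jk}^*Z_{jl}$.

*The two outer terms.* Differentiating the left factor $\bar\zeta_k$ gives the matrix $Z_{jk}$ that keeps only row $j+k$ of $-iY_k$. Clearly $\Delta_{kk}\le C$. For $k\ne l$ we have $\sum_jZ_{jk}^*Z_{jl}=0$, while $\sum_jZ_{jk}Z_{jl}^*$ is a weighted partial permutation. Its weights are bounded multiples of
$$\Xi_j=\sum_xc_k(j\mp x)\,D_{kl}(x,x')\,\overline{c_l(j\mp x')}.$$
Integrating each summand by parts in the phase of $\varepsilon_x$ gives
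$$|\mathbb E\Xi_j|\le C\,\mathbb E\Big[\frac\mu m\big(\|c_k\|_1+\|c_l\|_1\big)\Big]\le C\,\mathbb E\mu.$$
Each phase occurs in at most two of the $\chi_x$, so these factors contribute at most $C\mu$ to $\|\nabla\Xi_j\|_2$. The kernels contribute at most $C/m$, by the Jacobian bound. Lemma C.1 now gives $\mathbb E\max_j|\Xi_j|\le Cm^{-1}\log m$.

The right factor is handled by taking the adjoint for the plus sign and the transpose for the minus sign. ∎

**Lemma C.3 (Concentration).** For every multiplier family,
$$\mathbb E\Big\|\frac1N\sum_k(Y_k-\mathbb EY_k)\Big\|\to0.$$
For the minus sign and a continuous function $f$ on $\mathbb T$, the vectors $n_k=(Y_k-\mathbb EY_k)f$ also satisfy
$$\mathbb E\Big\|\frac1N\sum_kn_k\otimes n_k\Big\|\to0.$$

*Proof.* By Lemmas C.1 and C.2, the first expectation is at most
$$C\sqrt{\log m}\,\big(N^{-1}+m^{-1}\log m\big)^{1/2},$$
which tends to zero.

The second norm equals $\|\mathcal G\|/N$, where $\mathcal G$ is the real Gram matrix of the $n_k$. For real coefficients $t_k$, apply Lemma C.1 with $r=2$ to each coordinate, and then Lemma C.2. This gives
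$$\mathbb E\Big\|\sum_kt_kn_k\Big\|^2\le C\Big(1+\frac{N\log m}{m}\Big)\sum_kt_k^2.$$
Hence $\|\mathbb E\mathcal G\|/N\to0$.

On its window, $Y_kf=b_1\bar\zeta_kX$, where $X=F^*(\psi_ky')$ and $y'=F^{-1}(\bar\zeta_kb_2f_k)$. The Jacobians of $y'$ and $X$ have norms at most $C$ and $C(1+\|y'\|_\infty)$, respectively. Both vectors are odd in $\varepsilon$. Lemma C.1 therefore bounds $\|y'\|_\infty$ and $\|X\|_\infty$ by $C\log m$ in $L^r$.

As a map into $H_m$, the vector $n_k$ has a Jacobian of norm at most $C(1+\|y'\|_\infty+\|X\|_\infty)/m$. Since $\|n_k\|\le C$, we obtain $\operatorname{Var}\mathcal G_{kl}\le Cm^{-2}\log^2m$. Thus $\mathbb E\|\mathcal G-\mathbb E\mathcal G\|_F/N\to0$. ∎

Let $\varrho_\delta=\int p(x)e^{2\pi i\delta\cdot x}dx$. Let $(W_0,W_\delta)$ be a circular Gaussian pair with unit variances and $\mathbb EW_0\bar W_\delta=\varrho_\delta$.

**Lemma C.4 (Means).** On its window, and up to $o(1)$ in operator norm, $\mathbb EY_k$ has the following form, which does not depend on $k$ or on the object.

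- For the plus sign, it is multiplication by $b_1b_2\,\mathbb E\psi(W_0,W_\delta)$, plus an integral operator with a fixed continuous kernel.
- For the minus sign, it is the integral operator with kernel $\gamma_\eta\,(b_1a)(x)\,(b_2a)(x')$, where $\gamma_\eta\to1$ as $\eta\to0$.

*Proof.* The law of $\varepsilon$ is invariant under modulation. So the $(x,x')$ entry of the mean is
$$b_1(x)b_2(x')\,\mathbb E\big[\bar\varepsilon_x\varepsilon_{x'}^{\pm1}\psi(y(0),y(\delta))\big],\qquad y=F(a\varepsilon).$$
By the central limit theorem, $(y(0),y(\delta))$ converges in law to $(W_0,W_\delta)$. This gives the diagonal for the plus sign. For the minus sign the diagonal is $O(1/m)$, since removing $\varepsilon_x$ changes $y(0)$ by $O(1/m)$.

For $x\ne x'$, expand $\psi$ to second order in the contributions of $\varepsilon_x$ and $\varepsilon_{x'}$. The remainder is $O(m^{-3})$, and only the monomial $\varepsilon_x\varepsilon_{x'}^{\mp1}$ survives the expectation. Its coefficient is $m^{-2}$ times a finite sum of continuous functions of $(x/m,x'/m)$, each multiplied by the mean of a second derivative of $\psi$. These means converge uniformly in $x,x'$. For the minus sign, Gaussian integration by parts gives
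$$\gamma_\eta=\mathbb E\,\partial_y^2\varphi_\eta(W_0)=\mathbb E\frac{|W_0|^4}{|W_0|^2+\eta}\to1.\qquad∎$$

## Appendix D. Proof for Theorem 4.2

Write the error as $h=z^\natural g$, which preserves norms. Put $b=a/(2w)$ and $t=ab=p/(2w)$, so that $0\le t<1$. Up to $o(1)$ in norm, (2.3) acts on the window by
$$g_k\mapsto(1-t)g_k-b\,U_k(ag_k),\qquad U_kf=\bar\zeta_kF^*\big(\omega_k^2\,\overline{F(\zeta_kf)}\big).\tag{D.1}$$
Almost surely no $y_k$ has a zero entry. The $T_k$ are uniformly bounded and fix the constant function $i$ exactly. In these coordinates $\Pi$ projects onto the complement of $i$.

Extend $p$ and $t$ by zero to $\mathbb T$, and let $p_\tau,t_\tau$ be their translates. Define
$$\mathcal M_m(V)=\frac1N\sum_kT_k^*VT_k,\qquad \mathcal S(V)=\frac1{L^2}\int_{\mathbb T}S_\tau^*VS_\tau\,d\tau,$$
where
$$S_\tau g=(1-t_\tau)g-t_\tau\overline{\textstyle\int p_\tau g}.$$
Both maps preserve the order of quadratic forms. Operators on $H$ act on $H_m$ by compression. We write $A_m\to A$ if the norm of their difference on $H_m$ tends to zero in probability. Put $\lambda=1-\Gamma(w)/L^2$.

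### D.1 The second-moment operator

**Proposition D.1.** There is a deterministic compact operator $C_0$ such that $\mathcal M_m(I)\to\lambda I+C_0$. Moreover, $\mathcal M_m(V)\to\mathcal S(V)$ for every compact self-adjoint $V$.

*Proof. Smoothing.* Let $T_k^\eta$ be (D.1) with $\varphi_\eta(y_k)$ in place of $\omega_k^2$. Then
$$\|(T_k-T_k^\eta)g\|^2\le C\langle g,Y_kg\rangle+o(1)\|g\|^2,$$
where $Y_k$ is the plus family with $b_1=b_2=a$ and $\psi=\eta^2/(|y|^2+\eta)^2$. By the Cauchy–Schwarz and Khintchine inequalities,
$$\|\mathbb EY_k\|\le C\big(\mathbb E\psi(y_k(0))^2\big)^{1/2}.$$
This tends to zero as $m\to\infty$ and then $\eta\to0$. By Lemma C.3, replacing $T_k$ by $T_k^\eta$ changes $\mathcal M_m(V)$ by an amount that vanishes in the same double limit.

*Compact $V$.* By approximation and linearity, it suffices to take $V=f\otimes f$ with $f$ continuous. The adjoint of $g\mapsto Y_k\bar g$ is $f\mapsto Y_k^\top\bar f$, and the transpose of a minus family is a minus family. Lemma C.4 gives
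$$(T_k^\eta)^*f=(S^\eta_{k/m})^*f-n_k+o(1),$$
where $S_\tau^\eta$ has the factor $\gamma_\eta$ in its last term and $n_k$ is as in Lemma C.3. By that lemma and Cauchy–Schwarz, the terms containing $n_k$ are negligible. What remains is a Riemann sum of a norm-continuous function of $\tau$. Letting $\eta\to0$ gives $\mathcal S(V)$.

*The identity.* Expand $\|T_k^\eta g\|^2$ into three terms. The average of the first converges to $1-L^{-2}\int(2t-t^2)$ times the identity. The cross term is given by a minus family, so its average converges to a compact operator by Lemmas C.3 and C.4.

The third term is $\langle X,b^2X\rangle$, with $X=F^*(\varphi_\eta(y_k)\overline{F(a\zeta_kg_k)})$. Approximate $b^2$ uniformly by a real trigonometric polynomial. By Parseval's identity, $\langle X,e_\delta X\rangle=\langle g,Y_kg\rangle$ for the plus family with
$$b_1=a,\qquad b_2=a\bar e_\delta,\qquad\psi(y,y')=\varphi_\eta(y)\overline{\varphi_\eta(y')}.$$
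By Lemmas C.3 and C.4, the average of this family converges to a compact operator plus the scalar
$$L^{-2}\,\bar\varrho_\delta\,\mathbb E\big[\varphi_\eta(W_0)\overline{\varphi_\eta(W_\delta)}\big].\tag{D.2}$$

To evaluate (D.2) at $\eta=0$, use the complex Hermite polynomials $\mathsf H_j(y)=y^2\mathsf L_j^{(2)}(|y|^2)$, where $\mathsf L_j^{(2)}$ is a Laguerre polynomial. They satisfy [16]
$$\mathbb E\big[\mathsf H_j(W_0)\overline{\mathsf H_l(W_\delta)}\big]=\mathbf 1_{j=l}\,(j+1)(j+2)\,\varrho_\delta^2|\varrho_\delta|^{2j}.$$
Since $\int_0^\infty x\,\mathsf L_j^{(2)}(x)e^{-x}dx=1$, we have the Gaussian $L^2$ expansion
$$\frac{y^2}{|y|^2}=\sum_{j\ge0}\frac{\mathsf H_j(y)}{(j+1)(j+2)}.$$
Therefore
$$\bar\varrho_\delta\,\mathbb E\big[\varphi_0(W_0)\overline{\varphi_0(W_\delta)}\big]=\varrho_\delta\sum_{j\ge1}\frac{|\varrho_\delta|^{2j}}{j(j+1)}=\int\nu(x)e^{2\pi i\delta\cdot x}dx.\tag{D.3}$$

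Let $\eta\to0$, and then let the polynomial tend to $b^2$. The scalar part of the third term tends to $L^{-2}\int b^2\nu$. The total scalar part is
$$1-L^{-2}\int(2t-t^2-b^2\nu)=\lambda.$$
Finally, the norms of the compressions of a fixed operator tend to its norm. The approximate limits, all of which are close to $\mathcal M_m(I)$, therefore form a Cauchy family in operator norm. Their compact parts converge to a compact operator $C_0$. ∎

### D.2 A Lyapunov form

We first show that
$$\mathcal S(\Pi)\le(1-c)\Pi.\tag{D.4}$$
Let $g_0$ be the mean of $g$, and put $\mu(\tau)=\int p_\tau g$. The pointwise identity
$$|(1-t)g-t\bar\mu|^2=(1-t)|g|^2+t|\mu|^2-t(1-t)|g+\bar\mu|^2$$
gives
$$\int\big(\|g\|^2-\|S_\tau g\|^2\big)d\tau=\Big(\int t\Big)\big(\|g\|^2-\|\mu\|^2\big)+\iint t_\tau(1-t_\tau)\,|g(x)+\overline{\mu(\tau)}|^2\,dx\,d\tau.$$
The Fourier coefficients of $p$ on $\mathbb T$ at nonzero frequencies have modulus at most $1-c$. So the first term is at least $c\|g-g_0\|^2$. Since $\|\mu-g_0\|\le\|g-g_0\|$, the two terms together also control $(\operatorname{Re}g_0)^2$. Their sum is thus at least $c\|\Pi g\|^2$. As $S_\tau i=i$, this proves (D.4).

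The operator $I-\Pi$ has rank one, so Proposition D.1 gives $\mathcal M_m(\Pi)\to\lambda\Pi+C_1$ with $C_1$ compact. Also $C_1i=0$, because $\mathcal M_m(\Pi)i=0$. By (D.4), the series in
$$V=\Pi+\sum_{j\ge0}\mathcal S^j(C_1)$$
converges in norm to a compact operator, and $Vi=0$. A second application of Proposition D.1 gives $\mathcal M_m(V)-V\to(\lambda-1)\Pi$. Both sides annihilate $i$. Hence, for each $\epsilon>0$, with probability tending to one,
$$-\epsilon\Pi\le\mathcal M_m(V)-V+\frac{\Gamma}{L^2}\Pi\le\epsilon\Pi.\tag{D.5}$$

If $\Gamma>0$, then $V\ge(1-\lambda)\Pi$. To see this, note that $\mathcal M_m(\Pi)\ge\mathcal M_m(R)$ for every finite-rank projection $R\le\Pi$. Passing to the limit and letting $R$ increase to $\Pi$ gives
$$C_1\ge\mathcal S(\Pi)-\Pi+(1-\lambda)\Pi.$$
Apply $\mathcal S^j$ and sum over $j$. The first two terms telescope to $-\Pi$, so
$$V\ge(1-\lambda)\sum_{j\ge0}\mathcal S^j(\Pi)\ge(1-\lambda)\Pi.$$

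### D.3 Conclusion of the proof

*Part (c).* By induction, $\mathcal M_m^j(I)$ converges to $\lambda^jI$ plus a compact operator. The ratio in (c) is the normalized trace of $\mathcal M_m^j(I)$. The normalized trace of a compact operator on $H_m$ tends to zero.

*Part (b).* Since $V\le C\Pi$, inequality (D.5) gives $\mathcal M_m(V)\ge(1+c)V$. Therefore
$$C\mathcal M_m^j(\Pi)\ge\mathcal M_m^j(V)\ge(1+c)^jV.$$
The normalized trace of $V$ tends to one, and (b) follows.

*Part (a), linear statement.* Now $V\asymp\Pi$. By (D.5), there are constants $c_1>0$ and $\Lambda\ge1$ with
$$\mathcal M_m(V)\le(1-2c_1)V,\qquad T_k^*VT_k\le\Lambda V\quad\text{for all }k.$$
Iterating the first inequality proves the linear statement.

*Part (a), random reshuffling.* Fix $\epsilon_0>0$ with $\kappa_0=(1-c_1)^{1-\epsilon_0}\Lambda^{\epsilon_0}<1$. Call a set of positions *good* if the average of $T_k^*VT_k$ over it is at most $(1-c_1)V$.

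The matrix Bernstein inequality remains valid for sampling without replacement [15]. It shows that a uniform subset of any given size at least $\epsilon_0N$ fails to be good with probability at most $Cn^2e^{-cN}$.

Let $\mathcal A$ be the event that the unvisited positions form a good set before each of the first $\lceil(1-\epsilon_0)N\rceil$ steps of an epoch. Since $N/\log m\to\infty$, a union bound gives $\mathbb P(\mathcal A^c)=o(1)$. Successive conditioning gives
$$\mathbb E\big[V(g^{(N)});\mathcal A\big]\le\kappa_0^NV(g^{(0)}).$$
Jensen's inequality, together with the bound $\Lambda$ on $\mathcal A^c$, then yields
$$\mathbb E\,V(g^{(N)})^{1/N}\le\big(\kappa_0+\Lambda\,\mathbb P(\mathcal A^c)\big)V(g^{(0)})^{1/N}.$$

*Part (a), nonlinear iteration.* For independent sampling, take $\mathcal V=V$ and let a step be one update. For reshuffling, take $\mathcal V=V^{1/N}$ and let a step be one epoch. In both cases $\mathcal V$ is continuous, homogeneous and positive on the chart away from $0$, and there are finitely many step maps.

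On a sufficiently small set $\{\mathcal V<r_0\}$, a nonlinear step therefore multiplies $\mathcal V$ in expectation by at most some $\kappa<1$ that is independent of $m$. The process $\kappa^{-j}\mathcal V_j$, stopped on leaving this set, is a nonnegative supermartingale. With probability at least $1-\mathcal V_0/r_0$ it stays below $r_0$ forever, and it is then never stopped.

In both cases this gives $V=O(\kappa^j)$ after $j$ single updates. Shrinking $r_0$ absorbs the normalization of the norm and the bounded growth within an epoch. ∎

## Appendix E. Proof for Propositions 4.3–4.5

**Proposition 4.3.** If $\alpha\ge1/2$, then $w_\alpha\ge(p+p_{\max})/2\ge(p+\nu)/2$. Hence $\Gamma\ge\int p/(2w_\alpha)>0$.

If $1/10\le\alpha\le1/2$, then $p/p_{\max}\le p/w_\alpha\le1$, and
$$w_\alpha^2\ge4\alpha(1-\alpha)\,p\,p_{\max}\ge\tfrac9{25}\,p\,p_{\max}.$$
Therefore
$$\Gamma\ge\frac34\int\frac p{w_\alpha}-\int\frac{p\nu}{4w_\alpha^2}\ge\Big(\frac34-\frac{25}{36}\Big)\frac1{p_{\max}}>0.$$

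For the second claim, note that $\Gamma(w_\alpha)\le1-\frac14(\min\nu)\int p/w_\alpha^2$. By Fatou's lemma, the lower limit of the last integral as $\alpha\to0$ is at least $\int_{\{p>0\}}1/p$. Every horizontal line meeting $\{p>0\}$ contains an interval of positivity ending at a zero of $p$. If $p$ is Lipschitz, then $1/p$ is not integrable on that interval. Hence $\int_{\{p>0\}}1/p=\infty$. ∎

**Proposition 4.4.** Completing the square gives
$$\Gamma(w)=\Gamma_*-\int p\,(p+\nu)\Big(\frac1{2w}-\frac1{p+\nu}\Big)^2.$$
Over constant $w$, the maximum of $\Gamma$ is $1/\int p(p+\nu)\le1/\int p^2$.

Suppose $p\ge1/2$ on half of the square. Since $\{\nu>4\}$ has measure at most $1/4$, we have $p/(p+\nu)\ge1/9$ on a set of measure at least $1/4$. Thus $\Gamma_*\ge1/36$. Among such profiles, a narrow peak makes $\int p^2$ arbitrarily large. ∎

**Proposition 4.5.** Put $B=Ga/2$. The linearized update is
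$$h_k\mapsto(I-Ba)h_k-B\,z_k^\natural\,U_k\big(a\,\overline{z_k^\natural}\,h_k\big).$$
For a white error, the linear and antilinear parts are uncorrelated.

Write $U_kf=\mathsf U\bar f$, where $\mathsf U$ is symmetric and unitary. The covariance of $U_k(a\overline{z_k^\natural}h_k)$ is $\mathsf Up\mathsf U^*$, which is the matrix of the form $f\mapsto\langle U_kf,p\,U_kf\rangle$. We compute its mean as we did for the third term in Proposition D.1, with weight $p$ in place of $b^2$ and with $b_1=1$, $b_2=\bar e_\delta$. By Lemma C.4 and (D.3), the mean is multiplication by $\nu$, plus a fixed compact operator, plus $o(1)$.

The last two parts have normalized trace norm $o(1)$, also after conjugation by $z_k^\natural$. Up to $o(1)$, the expected reduction is therefore
$$m^{-2}\operatorname{Re}\operatorname{tr}\big(2Ba-B(p+\nu)B^*\big)=\Gamma_*-m^{-2}\Big\|\Big(B-\frac a{p+\nu}\Big)\sqrt{p+\nu}\,\Big\|_F^2+o(1).$$
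This proves the upper bound.

For two-level MAGPIE, (2.2) gives
$$G=\frac1{u+|Q|^2}+(1-\theta)\,I_H^h\,\frac1{I_h^H(u+|Q|^2)}\,I_h^H,$$
which is also defined at zeros of the probe. Hence $B=b\,(I+(1-p/w)J)+o(1)$, where $J=I_H^hI_h^H$. The projection $J$ has rank one on each $2\times2$ block and asymptotically commutes with continuous multipliers. Splitting the trace between its kernel and its range gives the stated formula. ∎
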